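# A Misclassification-Error Splitting Criterion for Nominal Data Streams That Is Nearly Instance-Optimal Under a Margin Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—A splitting criterion based on the misclassification error is derived for i.i.d. streams with nominal attributes. It can be checked indefinitely, and the probability that it ever selects a wrong attribute is at most δ. Its sample size is compared with n\*, the least sample size of any valid rule designed for the given attribute–class distributions, without knowledge of the names of the values or of the dependence between attributes. If there are K classes and every value has a majority class with relative margin γ, the criterion needs O(K²γ⁻²n\*) elements times a squared logarithm, whatever the frequencies of the values. Without a margin, γ⁻² is replaced by a measure of the nearly tied values, and no criterion achieves a smaller power of this measure. For attributes with v equiprobable values and fixed nondegenerate profiles, the optimal sample size is, up to logarithms, a power of v with exponent below one. The results concern sample size, and no polynomial running time is claimed.**

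***Index Terms*—Data stream, decision trees, instance optimality, misclassification error, splitting criterion.**

## I. Introduction

### A. Motivation and Results

A tree grown from a data stream must decide when a leaf has seen enough elements to be split. An early decision may fix a wrong attribute in the tree, and a late one wastes data. This paper asks how close one criterion can come to the earliest justified decision.

The elements reaching a node are assumed independent and identically distributed. Each has one of $K\ge2$ classes and $D\ge2$ nominal attributes, which may depend on one another arbitrarily. Attribute $i$ has $v_i\le v$ values. Its *table* $p^i=(p^i_{qk})$ gives the joint probability of value $q$ and class $k$. For a split with one child per value, the accuracy and the reduction of the misclassification error are

$$A(p)=\sum_q\max_kp_{qk},\qquad \Delta g(p)=A(p)-\max_k\sum_qp_{qk}.\tag{1}$$

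A fixed binary split is a two-valued attribute. For $K=2$, (1) also describes the best division of the values between two children. All tables of one stream have the same column sums, so attribute $i$ is called *best* if $A(p^i)>A(p^j)$ for all $j\ne i$. A criterion is *δ-correct* if, on every stream, it selects an attribute that is not best with probability at most $\delta$.

Rutkowski, Jaworski, Pietruczuk, and Duda [1, Theorem 1] compute the gains on a sample $S$ of size $n$ and prefer attribute $i$ to attribute $j$ when

$$\Delta g_i(S)-\Delta g_j(S)>z_{1-\delta}/\sqrt{2n},\tag{2}$$

where $z_{1-\delta}$ is a normal quantile. Their argument is a Gaussian approximation at one sample size. It does not say whether another rule could decide sooner. To address that question, we use the following benchmark.

*Definition 1:* Let the tables $p^1,\dots,p^D$ have a best attribute. Then $n^*$ is the least $n\ge1$ for which some randomized rule reads $n$ elements, names an attribute or abstains, and has two properties.

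- (R1) On every stream, it names an attribute that is not best with probability at most $1/4$.
- (R2) On every stream whose tables are $p^1,\dots,p^D$ up to renaming the values of each attribute, it names the best attribute with probability at least $3/4$.

The rule may be designed for these particular tables. Thus no $\delta$-correct criterion with $\delta\le1/4$ can satisfy (R2) with fewer than $n^*$ elements.

The results are as follows.

1) A $\delta$-correct criterion is constructed that knows nothing about the tables and splits within a factor $O(K^2\Lambda^2b)$ of $n^*$ (Theorem 1). Here $\Lambda$ is a logarithm, and $b$ depends only on the values whose two leading classes are nearly tied.
2) The factor $b$ is bounded under a margin condition, for any number and any frequencies of the values (Corollary 1). In general it cannot be replaced by $b^{1-\varepsilon}$ (Theorem 3).
3) For $v$ equiprobable values with fixed nondegenerate profiles, the criterion needs $O(v^{1-1/\kappa}\ln^2v)$ elements, where $\kappa\ge2$ is an integer defined by a moment problem. The exponent is optimal (Theorem 2). On such streams, valid thresholds of the form (2) need order $v$ elements already for $D=2$.

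### B. Background of the Problem

Online trees with a statistical split test were popularized by Domingos and Hulten [2]. Their use of Hoeffding's inequality was criticized in [3] and [4], and rigorous bounds for several split measures followed [3], [5], [6]. Amoukou *et al.* [7] address data-dependent stopping by anytime-valid inference. Köbschall *et al.* [8] add a Rademacher penalty to the split decision. Painsky [9] gives finite-sample confidence sets for the best of many dependent classifiers. If these are applied to all labelings of $v$ equiprobable values, their radii become small only when $n$ is at least of order $v$. To our knowledge, no splitting criterion has been compared with a benchmark such as $n^*$.

For two classes, estimating $A(p)$ amounts to estimating an $L_1$ distance. At fixed precision this takes order $v/\ln v$ elements in the worst case [10], [11]. Worst-case bounds for the related tolerant tests are given in [12].

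The closest earlier work is on competitive testing, from which Definition 1 is adapted. Acharya *et al.* [13] test the equality of two distributions with $\tilde O(n^{3/2})$ elements when a tailored symmetric test needs $n$, and they show that a polynomial loss is unavoidable. Blanc, Canonne, and Waingarten [14] obtain a polylogarithmic loss for uniformity testing and ask which broader symmetric properties allow it. In split selection, a whole family of tables must be excluded, in place of one uniform distribution.

Several tools used below are known. Fitting distributions to a histogram of counts comes from [10], and the indistinguishability of distributions with close expected histograms from [15]. Predicting the histogram of a smaller sample goes back to [16]. Localization by an independent half of the sample is used in [17]. Lemma 3 is a version of an inequality of Han and Niles-Weed [18]. We combine these tools with a special feature of the misclassification error: it is linear on all values whose majority class is clear, so those values can be pooled.

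Section II contains the criterion, its proof, and an analysis of (2). Section III describes its use in a tree. Section IV treats many-valued attributes, and Section V concludes.

## II. A Splitting Criterion That Competes With Tailored Rules

### A. Main Result

Suppose that $2M$ elements have reached the node. For a given attribute, let $r_{qk}$ and $s_{qk}$ be the counts among the odd-numbered and the even-numbered elements, respectively. Put

$$\Lambda=\ln\left(10^5DvKM^3/\delta\right).\tag{3}$$

For a nonnegative array $x=(x_{qk})$, the *lead* $\ell_x(q)$ is the difference between the two largest of $\sqrt{x_{q1}},\dots,\sqrt{x_{qK}}$. For a set $U$ of values, define

$$c_x(U)=1+\min_{\mathcal G}\sum_{G\in\mathcal G}\left(1+\frac{d_x(G)^2}{\Lambda}\right),\qquad d_x(G)=\max_{q,q'\in G}\max_k\left|\sqrt{x_{qk}}-\sqrt{x_{q'k}}\right|,\tag{4}$$

where $\mathcal G$ ranges over the partitions of $U$. The cost $c_x(U)$ is small when the rows in $U$ form a few tight clusters.

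A value is *decided* if $\ell_r(q)>6\sqrt\Lambda$. The *pool* $V_k$ consists of the decided values whose largest count in $r$ is in class $k$. The set $U$ of undecided values is divided into *groups* by a partition attaining $c_r(U)$. Let $B$ be the largest of the costs $c_r(U)$ over the attributes, and set

$$\rho=\frac1{10^6K^2\Lambda^2B},\qquad t=\rho M.\tag{5}$$

All these objects depend only on the odd-numbered elements.

For $a\in\mathbb N_0^K$ we use the multi-index notation $|a|$, $a!$, $x^a$. If each element of a count vector $x$ is retained with probability $\rho$, the result equals $a$ with probability

$$\varphi_a(x)=\prod_k\binom{x_k}{a_k}\rho^{a_k}(1-\rho)^{x_k-a_k}.\tag{6}$$

Write $s_q$ and $p_q$ for rows, and $|p_q|=\sum_kp_{qk}$. The observed histogram and the histogram predicted by a table $p$ are

$$\hat f(G,a)=\sum_{q\in G}\varphi_a(s_q),\qquad f_p(G,a)=\sum_{q\in G}e^{-t|p_q|}\frac{(tp_q)^a}{a!}.\tag{7}$$

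For nonnegative arrays, let $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. A table $p$ is *plausible* for the attribute if

$$\left|\sqrt{r_{qk}}-\sqrt{Mp_{qk}}\right|\le\sqrt\Lambda\quad\text{for all }q,k,\tag{8}$$

$$\Bigl|\sqrt{\textstyle\sum_{q\in V_k}s_{ql}}-\sqrt{M\textstyle\sum_{q\in V_k}p_{ql}}\Bigr|\le\sqrt\Lambda\quad\text{for all }k,l,\tag{9}$$

$$H(\hat f,f_p)\le1/20.\tag{10}$$

**Splitting criterion.** Attribute $i$ is *accepted* if, for every $j\ne i$, we have $A(p)>A(p')$ whenever $p$ is plausible for $i$, $p'$ is plausible for $j$, and their column sums agree. The node is split on the first accepted attribute, with ties broken by index.

The guarantee involves the following deterministic quantity, which the criterion does not need to know:

$$b=b(M)=\max_i\;c_{Mp^i}\left(\{q:\ell_{Mp^i}(q)\le8\sqrt\Lambda\}\right).\tag{11}$$

***Theorem 1:*** For every $\delta\in(0,1)$ and every i.i.d. stream with nominal attributes, the following hold with probability at least $1-\delta$, simultaneously for all $M\ge1$.

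(a) Any accepted attribute is best.

(b) If a best attribute exists, it is accepted whenever

$$M\ge10^8K^2\Lambda^2\,b\,n^*.\tag{12}$$

Four lemmas are needed. We write TV for total variation distance. For probability laws, $\mathrm{TV}\le H\le\sqrt{\chi^2}$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, and $H^2$ is subadditive over products. If $Y$ is Poisson, or a sum of independent $[0,1]$-valued variables, then

$$P\left(\pm(\sqrt Y-\sqrt{EY})>\sqrt u\right)\le e^{-u}\tag{13}$$

for each sign. This follows from Chernoff's bound and $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$.

*Lemma 1:* Let $Y$ be a sum of $m$ independent variables in $[\alpha^2,\beta^2]$, where $0\le\alpha<\beta$, and let $Z=\sqrt Y-\sqrt{EY}$. Then $E\exp\bigl(Z^2/(8(\beta-\alpha)^2)\bigr)\le3$.

*Proof:* We claim that $P(|Z|>2(\beta-\alpha)\sqrt u)\le2e^{-u}$. If $\alpha\le\beta/2$, apply (13) to $Y/\beta^2$. Otherwise, Hoeffding's inequality gives $|Y-EY|\le(\beta^2-\alpha^2)\sqrt{mu/2}$ except with probability $2e^{-u}$. Dividing by $\sqrt Y+\sqrt{EY}\ge2\alpha\sqrt m$ proves the claim. Integration of the tail bounds the expectation by $1+\int_0^\infty e^{-u/2}du=3$. ∎

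*Lemma 2:* Let $I$ be a product of $K$ intervals of nonnegative integers, on each of which the square root varies by at most $w$. Let $\alpha_a$ and $\beta_a$ be the minimum and maximum of $\sqrt{\varphi_a}$ on $I$. Then

$$\|\beta-\alpha\|_2\le(1+\epsilon)^K-1,\qquad \epsilon=2w\sqrt{\rho/(1-\rho)}.$$

*Proof:* First let $K=1$ and $I=[m_1,m_2]$. The likelihood ratio of $\mathrm{Bin}(m,\rho)$ to $\mathrm{Bin}(m+1,\rho)$ at $a$ is $(m+1-a)/((m+1)(1-\rho))$. Its variance under the second law is $\rho/((m+1)(1-\rho))$, which therefore bounds $H^2$ between the two laws. Also,

$$\beta_a-\alpha_a\le\sum_{m=m_1}^{m_2-1}\left|\sqrt{\varphi_a(m+1)}-\sqrt{\varphi_a(m)}\right|.$$

Minkowski's inequality and $\sum_{m=m_1}^{m_2-1}(m+1)^{-1/2}\le2w$ give $\|\beta-\alpha\|_2\le\epsilon$.

For general $K$, we have $\alpha=\bigotimes_k\alpha^k$ and $\beta=\bigotimes_k(\alpha^k+(\beta^k-\alpha^k))$, with $\|\alpha^k\|_2\le1$. Expanding the second product proves the bound. ∎

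The next lemma says that shuffling independent draws from similar laws makes them almost identically distributed and independent. A sharper bound, and the use of complex Gaussian variables for it, are due to [18].

*Lemma 3:* Let $\mu_1,\dots,\mu_m$ be laws on a countable set with average $\bar\mu$, and let $\theta=\frac1m\sum_q\chi^2(\mu_q\|\bar\mu)<1/e$. Let $R$ be the law of independent draws from the $\mu_q$, listed in uniformly random order. Then

$$1+\chi^2(R\,\|\,\bar\mu^{\otimes m})\le(1-e\theta)^{-1}.$$

*Proof:* The functions $\psi_q=\mu_q/\bar\mu-1\in L^2(\bar\mu)$ have mean zero and sum to zero. The density of $R$ is $E_\sigma\prod_j(1+\psi_{\sigma(j)}(a_j))$, where $\sigma$ is a uniform permutation. In its expansion, terms involving different sets of coordinates are orthogonal. Hence

$$1+\chi^2=\sum_{l=0}^m\binom ml\|\Psi_l\|^2,\qquad \Psi_l=E_\sigma\,\psi_{\sigma(1)}\otimes\dots\otimes\psi_{\sigma(l)}.$$

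Let $\zeta$ have independent standard complex Gaussian coordinates in an orthonormal basis of the span of the $\psi_q$. Put $\xi_q=\langle\psi_q,\zeta\rangle$. The elementary symmetric polynomials $e_l(\xi)=\binom ml\langle\Psi_l,\zeta^{\otimes l}\rangle$ are mutually orthogonal. Since $\Psi_l$ is symmetric, $E|e_l(\xi)|^2=\binom ml^2l!\,\|\Psi_l\|^2$. Using $l!\binom ml\ge(m/e)^l$, we obtain

$$1+\chi^2\le\sum_l\left(\frac em\right)^lE|e_l(\xi)|^2=E\prod_q\left|1+\sqrt{e/m}\,\xi_q\right|^2\le E\exp\Bigl(\frac em\sum_q|\xi_q|^2\Bigr).$$

The last step uses $|1+u|^2\le\exp(2\,\mathrm{Re}\,u+|u|^2)$ and $\sum_q\xi_q=0$. The quadratic form in the exponent has eigenvalues $\lambda_j\ge0$ with sum $e\theta$. The expectation is therefore $\prod_j(1-\lambda_j)^{-1}\le(1-e\theta)^{-1}$. ∎

Fix a partition of the values of each attribute into blocks. For $t>0$, let $R_t(p)$ be the law of an array of independent $\mathrm{Poi}(tp_{qk})$ counts whose rows are then shuffled uniformly within each block.

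*Lemma 4:* Let attribute $i$ be best and let $j\ne i$. Suppose that tables $\tilde p^i,\tilde p^j$ have equal column sums, that $A(\tilde p^i)\le A(\tilde p^j)$, and that $\mathrm{TV}(R_t(p^l),R_t(\tilde p^l))\le0.16$ for $l=i,j$. Then $t<10n^*$.

*Proof:* Consider two streams whose attributes are conditionally independent given the class. The first has tables $p^1,\dots,p^D$. The second has tables $\tilde p^i,\tilde p^j$ for attributes $i,j$, and keeps the class-conditional laws of the other attributes. Conditional laws for classes of probability zero are fixed arbitrarily. In both streams, rename the values of $i$ and $j$ at random within blocks, and draw a sample of size $\mathrm{Poi}(t)$.

Let $L,\tilde L$ be the laws of the class sequence. Let $T_l,\tilde T_l$ be the kernels generating the sequence of values of attribute $l$ from it. Given its counts, a sequence of value–class pairs is uniformly ordered. Hence $\mathrm{TV}(LT_l,\tilde L\tilde T_l)\le0.16$ for $l=i,j$, and so $\mathrm{TV}(L,\tilde L)\le0.16$. The other attributes do not affect the distance between the samples. Passing through $\tilde L\tilde T_iT_j$ bounds that distance by

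$$\mathrm{TV}(LT_i,\tilde L\tilde T_i)+\mathrm{TV}(\tilde LT_j,\tilde L\tilde T_j)\le0.16+0.32=0.48.$$

Suppose that $t\ge10n^*$. By (13), the sample has at least $n^*$ elements with probability above $0.99$. Apply the rule of Definition 1 to its first $n^*$ elements, abstaining if there are too few. It names $i$ with probability above $0.74$ in the first experiment, by (R2), and at most $0.25$ in the second, by (R1). This contradicts the bound $0.48$. ∎

*Proof of Theorem 1:* Put $\tau=vKe^{-\Lambda}=\delta/(10^5DM^3)$, and note that $\Lambda>12$.

*Step 1: Localization.* Fix $M$ and an attribute, and condition on the odd-numbered elements. For each group $G$, let $I_G$ be the box of $x\in\mathbb N_0^K$ with

$$\min_{q\in G}\sqrt{r_{qk}}-2\sqrt\Lambda\le\sqrt{x_k}\le\max_{q\in G}\sqrt{r_{qk}}+2\sqrt\Lambda\quad\text{for all }k.$$

Apply Lemma 2 with $w_G=d_r(G)+4\sqrt\Lambda$. Since $w_G^2\le17(d_r(G)^2+\Lambda)$, we have $\sum_Gw_G^2\le17\Lambda B$. By (5), $\sum_G(K\epsilon_G)^2\le69/(10^6\Lambda)$. In this range $(1+\epsilon_G)^K-1\le1.01K\epsilon_G$, so

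$$\sum_{G,a}(\beta_{G,a}-\alpha_{G,a})^2\le W:=\frac{71}{10^6\Lambda}.\tag{14}$$

Let $p$ be any table satisfying (8), and let $X_{qk}\sim\mathrm{Poi}(Mp_{qk})$ be independent. For $q\in G$, let $X_q^\circ$ be $X_q$ clipped coordinatewise to $I_G$. By (13), $\sum_{q\in U}P(X_q^\circ\ne X_q)\le2\tau$. Define

$$\mu_q(a)=E\varphi_a(X_q^\circ),\qquad f_p^\circ(G,a)=\sum_{q\in G}\mu_q(a).$$

Without clipping, $\mu_q$ would be the product Poisson law $\mathrm{Poi}(tp_q)$. Since $H^2$ is at most the $\ell_1$ distance,

$$\sum_{q\in U}\mathrm{TV}(\mu_q,\mathrm{Poi}(tp_q))\le2\tau,\qquad H(f_p^\circ,f_p)\le2\sqrt\tau<0.007.\tag{15}$$

*Step 2: The true tables are always plausible.* Let $p$ be the true table. An event for multinomial counts of size $M$ has probability at most $e\sqrt M$ times its probability for the corresponding independent Poisson counts, because $P(\mathrm{Poi}(M)=M)\ge1/(e\sqrt M)$. Thus (8) fails with probability at most $2e\sqrt M\tau$.

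Assume (8), and replace $s$ by $X$. Then (9) fails with probability at most $2\tau$, since at most $v$ pools are nonempty. Put $Y(G,a)=\sum_{q\in G}\varphi_a(X_q^\circ)$. Apply Lemma 1 to each $Y(G,a)$ with $\beta_{G,a}>\alpha_{G,a}$; the others are constant. Jensen's inequality with the weights $(\beta_{G,a}-\alpha_{G,a})^2/W$, whose sum is at most one, gives

$$E\exp\left(H(Y,f_p^\circ)^2/(8W)\right)\le3.$$

Hence $H(Y,f_p^\circ)\le\sqrt{8W\Lambda}<0.024$, except with probability $3e^{-\Lambda}\le2\tau$. Also $Y=\hat f$, except with probability $2\tau$. Together with (15), these facts give (10).

For the actual counts, the true table is therefore implausible with probability at most $8e\sqrt M\tau$. The sum over all attributes and all $M$ is less than $\delta$. From now on, assume that all true tables are plausible for all $M$. They have equal column sums, so (a) follows.

*Step 3: Adjusting the decided values.* Let $p$ be the true table of an attribute and $p'$ any plausible table for it. We construct a table $\tilde p$ that has the accuracy and column sums of $p'$ and is hard to distinguish from $p$.

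Let $P_{kl}$ and $P'_{kl}$ be the sums of $p_{ql}$ and $p'_{ql}$ over $q\in V_k$. For each nonempty pool write $p_{ql}=\lambda_{ql}P_{kl}$, where $\lambda_{ql}\ge0$ and $\sum_{q\in V_k}\lambda_{ql}=1$. Put $\tilde p_{ql}=\lambda_{ql}P'_{kl}$ on $V_k$, and $\tilde p=p'$ on $U$. The column sums of $p'$ are preserved. By (9),

$$\sum_{q\in V_k}\left(\sqrt{M\tilde p_{ql}}-\sqrt{Mp_{ql}}\right)^2=\left(\sqrt{MP'_{kl}}-\sqrt{MP_{kl}}\right)^2\le4\Lambda.\tag{16}$$

For $q\in V_k$, both $\sqrt{M\tilde p_{ql}}$ and $\sqrt{Mp'_{ql}}$ are thus within $3\sqrt\Lambda$ of $\sqrt{r_{ql}}$. Since $\ell_r(q)>6\sqrt\Lambda$, class $k$ is the majority class of $q$ in both tables. The pool contributes $P'_{kk}$ to both accuracies, so $A(\tilde p)=A(p')$.

*Step 4: Indistinguishability.* Take the groups and the individual decided values as blocks. We bound $\mathrm{TV}(R_t(p),R_t(\tilde p))$.

We have $H(\mathrm{Poi}(x),\mathrm{Poi}(y))\le|\sqrt x-\sqrt y|$. By (16), the decided values contribute at most $\sqrt{4\rho\Lambda K^2}<0.001$.

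On $U$, make two replacements for each of $p$ and $p'$. First replace the Poisson rows by rows with laws $\mu_q$. By (15), this costs at most $2\tau$. Then replace the shuffled rows of each group by i.i.d. rows with law $f^\circ(G,\cdot)/|G|$.

To bound the second cost, note that a variable in $[\alpha^2,\beta^2]$ with mean $\mu$ has variance at most $(\beta^2-\mu)(\mu-\alpha^2)\le\mu(\beta-\alpha)^2$. Apply this to $\mu_q(a)$, with $q$ uniform in $G$. By (14), the parameters of Lemma 3 satisfy $\sum_G\theta_G\le W$. The groups are independent, so $1+\chi^2\le(1-eW)^{-1}$, and the cost is at most $\sqrt W<0.003$.

By subadditivity of $H^2$, the two resulting product laws are at distance at most $H(f_p^\circ,f_{p'}^\circ)$. By (10) and (15), this is at most $0.114$. Altogether,

$$\mathrm{TV}(R_t(p),R_t(\tilde p))\le0.001+4\tau+0.006+0.114<0.16.$$

*Step 5: Conclusion.* Suppose that the best attribute $i$ is not accepted. Then some plausible tables for $i$ and for some $j\ne i$ have equal column sums, and the first has no larger accuracy. Steps 3 and 4 and Lemma 4 give $\rho M<10n^*$.

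By (8), every undecided value satisfies $\ell_{Mp}(q)\le8\sqrt\Lambda$ for the true table $p$. Also $d_r(G)^2\le2d_{Mp}(G)^2+8\Lambda$ for every set $G$. Restricting an optimal partition in (11) to $U$ gives $B\le9b$. Hence $M<9\cdot10^7K^2\Lambda^2bn^*$, which proves (b). ∎

***Corollary 1:*** Suppose that a best attribute exists. Suppose also that, for some $\gamma\in(0,1]$, the second largest entry in every row of every table is at most $1-\gamma$ times the largest. Then, with probability at least $1-\delta$, the node is split on the best attribute within

$$O\left(N\ln^2(DvN/\delta)\right)\ \text{elements},\qquad N=K^2n^*/\gamma^2.$$

The implied constant is absolute.

*Proof:* A row of $Mp^i$ with largest entry $x$ has lead at least $\gamma\sqrt x/2$. The rows counted in (11) therefore have all entries at most $256\Lambda/\gamma^2$. Placing them in one group gives $b\le2+256/\gamma^2$. Now solve (12) for $M$. ∎

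*Example 1:* The factor $b$ can be small without a margin. If each table has at most $m$ distinct rows, then $b\le m+1$. In particular, $b\le3$ for binary attributes. Also $b\le3$ if all entries of all tables are at most $\Lambda/M$.

*Remark 1:* A rule that exploits dependence between attributes, as in [9], may need fewer than $n^*$ elements on a particular stream. However, the proof uses (R2) only for conditionally independent attributes. For such streams, Theorem 1 also holds against rules designed for the entire distribution, up to renaming of values.

### B. Analysis of Thresholds on the Empirical Gap

The derivation of (2) treats the majority classes as fixed, although they are fitted to the sample. For many-valued attributes, this can reverse the conclusion.

*Example 2:* Let $D=K=2$, with equiprobable classes. Attribute 1 is uniform on $v$ values and independent of the class. Attribute 2 uses two of its values and agrees with the class with probability $0.6$, so it is best. Let $10^4\le n\le v/100$.

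The number of training errors of attribute 1 is at most the number of elements repeating an earlier value. The mean of that number is at most $n^2/(2v)\le0.005n$. The training accuracy is thus at least $0.95$ with probability at least $0.9$. By Hoeffding's inequality over four labelings, attribute 2 has training accuracy below $0.65$, except with probability $4e^{-50}$.

So the wrong attribute leads by more than $0.3$ with probability above $0.89$. For $\delta=0.05$, the threshold in (2) is below $0.012$.

Increasing the threshold restores validity at a high cost. By Example 2, any valid deterministic threshold $\epsilon(n,\delta,v)$ with $\delta\le1/4$ must exceed $0.3$ for $10^4\le n\le v/100$. If both attributes have $v$ equiprobable values, their absolute empirical gap has mean at most $0.01$ in this range. The test then succeeds with probability at most $1/30$ at each such $n$, however different the true gains are. Section IV shows that the new criterion can need only about $\sqrt v$ elements.

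## III. Use in an Online Tree

Each leaf keeps two copies of the usual counters, at most $2DvK$ in total, and updates them alternately. Give the $j$th created leaf the error level $\delta/(j(j+1))$ and start its counters at zero. Conditionally on its creation, the later elements reaching it are i.i.d. Theorem 1 then holds at all leaves together with probability at least $1-\delta$.

As in the hybrid algorithm of [1], criteria can be joined by disjunction. Joining the new criterion to any $\delta'$-correct criterion for the same split measure gives a $(\delta+\delta')$-correct rule that splits as early as the faster of the two. This is advisable for attributes with few values, since the constants in (12) are large and have not been optimized.

Checking the criterion requires the minimization in (4) and an optimization over pairs of tables. We give no polynomial-time algorithm for these steps. Numerical attributes are covered only through a fixed discretization.

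## IV. Sample Sizes for Many-Valued Attributes

### A. The Optimal Exponent for Equiprobable Values

Fix probability measures $\nu_1,\dots,\nu_D$, called *profiles*, on the simplex of class distributions. Assume that they have finite supports, rational weights, and a common mean $\pi$. Let $v$ be a multiple of the denominators of the weights. Attribute $i$ has $v$ equiprobable values, of which a fraction $\nu_i(\eta)$ have conditional class distribution $\eta$. Its accuracy is $A(\nu_i)$, where $A(\nu)=\int\max_kx_k\,d\nu(x)$.

Suppose that attribute 1 is best, and define

$$\Gamma_l=\min_{j>1}\ \min_{\nu,\nu'}\ \bigl(A(\nu)-A(\nu')\bigr).\tag{17}$$

Here $\nu,\nu'$ range over the probability measures on the simplex whose moments up to total degree $l$ equal those of $\nu_1,\nu_j$, respectively. The sequence $\Gamma_l$ is nondecreasing, and $\Gamma_1=\max_k\pi_k-1<0$. By polynomial approximation of the maximum, it is eventually positive. Let $\kappa\ge2$ be the first index with $\Gamma_\kappa>0$. The profiles are *nondegenerate* if $\Gamma_{\kappa-1}\ne0$.

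***Theorem 2:*** Fix $\delta$ and nondegenerate profiles as above. There is a constant $C$ such that, for all sufficiently large admissible $v$,

$$n^*>v^{1-1/\kappa}/100,$$

while the criterion selects attribute 1 within $Cv^{1-1/\kappa}\ln^2v$ elements with probability at least $1-\delta$.

*Proof:* *Upper bound.* We first show that there is $\varepsilon>0$ with the following property. If probability measures $\nu,\nu'$ on $\mathbb R_+^K$ have moments up to degree $\kappa$ within $\varepsilon$ of those of $\nu_1,\nu_j$, for some $j>1$, then $A(\nu)>A(\nu')$.

Otherwise, take counterexamples with $\varepsilon\to0$ and a fixed $j$. Along both sequences, $\int(|x|-1)^2\to0$ and $\int|x|^\kappa\to1$. So the sequences are tight, and $|x|^\kappa$ is uniformly integrable. Subsequential limits lie on the simplex, have the exact moments, and satisfy $A(\nu)\le A(\nu')$. This contradicts $\Gamma_\kappa>0$.

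Take $M=\lceil C'v^{1-1/\kappa}\ln^2v\rceil$, which is at most $v$ for large $v$. Work on the event that all true tables are plausible. No value is decided, and $B\le9b\le27$. Hence $Tv^{1-1/\kappa}\le t\le v$, where $T$ can be made arbitrarily large by the choice of $C'$.

Let $p$ be plausible, and let $\nu_p$ be the empirical measure of the points $vp_q$. By (8), applied to $p$ and to the true table, $Mp_{qk}\le9\Lambda$. Thus $t|p_q|\le9\rho K\Lambda\to0$, and, uniformly in $p$,

$$\sum_Gf_p(G,a)=(1+o(1))\,\frac{v(t/v)^{|a|}}{a!}\int x^a\,d\nu_p.$$

For $|a|\le\kappa$, we have $v(t/v)^{|a|}\ge T^\kappa$. By (10), the square root of the left side differs from its value at the true table by at most $0.1$. So the moments of $\nu_p$ differ from those of the true profile by $O(T^{-\kappa/2})+o(1)$. This is below $\varepsilon$ for large $T$ and $v$. Since $A(p)=A(\nu_p)$, attribute 1 is accepted.

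*Lower bound.* Choose $j,\nu,\nu'$ attaining $\Gamma_{\kappa-1}<0$. By Carathéodory's theorem, the measures can be taken finitely supported. Convert each into a table with $v$ equiprobable values as follows. Give each atom $\eta$ exactly $\lfloor v\nu(\eta)\rfloor$ values, and give the remaining $O(1)$ values the barycenter of the leftover mass. Both tables have column sums exactly $\pi$. For large $v$, the first has the smaller accuracy.

Apply Lemma 4 with one block and $t=v^{1-1/\kappa}/10$. Put $y=t/v$. A value with class distribution $\eta_q$ has count law $\mu_q(a)=e^{-y}y^{|a|}\eta_q^a/a!$. Since $\mu_q(0)$ does not depend on $q$, the parameter of Lemma 3 satisfies

$$\theta\le\sum_{a\ne0}\max_q\mu_q(a)\le e^{Ky}-1\to0.$$

Hence, for a true table $p$ and its replacement $\tilde p$,

$$\mathrm{TV}(R_t(p),R_t(\tilde p))\le o(1)+\Bigl(\sum_a\Bigl|\sum_q\bigl(\mu_q(a)-\tilde\mu_q(a)\bigr)\Bigr|\Bigr)^{1/2}.$$

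The terms with $|a|<\kappa$ total $O(y)$, because the moments agree apart from rounding. The other terms total at most $2vP(\mathrm{Poi}(y)\ge\kappa)\le2vy^\kappa\le0.02$. The distance is eventually below $0.16$, so $n^*>t/10$. ∎

Exponents of the form $1-1/\kappa$ are familiar from lower bounds based on collision counts [15], [19]. Theorem 2 identifies the exponent for given profiles and attains it with one criterion that does not know $\kappa$.

*Example 3:* Take two equiprobable classes and write $z=\eta_1-\eta_2$, so that $A(\nu)=(1+\int|z|\,d\nu)/2$. Let attribute 1 be informative and each other attribute independent of the class. Two moments force $z=0$ for the rivals, while $\int|z|\ge\int z^2>0$ for attribute 1. Thus $\kappa=2$, and $O(\sqrt v\ln^2v)$ elements suffice. This compares with order $v$ for gap thresholds and order $v/\ln v$ for worst-case estimation of the accuracies.

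### B. The Factor $b$ Is Necessary

***Theorem 3:*** There is an absolute constant $C$ with the following property. For all large $v$ and every $1/4$-correct criterion, there is a stream with $D=K=2$, $v_1=v$, and $v_2=3$, for which $n^*\le Cv^4\ln^2v$, but the criterion selects the best attribute within $v^5/2$ elements with probability below $1/2$.

For $\delta=1/4$ and $M=\lfloor v^5/4\rfloor$, we have $b\le v+1$ and $\Lambda=O(\ln v)$. Hence no criterion satisfies Theorem 1 with $b^{1-\varepsilon}$ in place of $b$, even with a larger constant and a higher power of $\Lambda$.

*Proof:* We use the following result [20, Lemma 1], together with Bernstein's estimate for the polynomial approximation of $|z|$ quoted there. For every even $l\ge2$, there are symmetric probability laws $\lambda_0,\lambda_1$ on $[-1,1]$ with equal moments up to degree $l$, whose absolute first moments satisfy $d:=m_1-m_0\ge c/l$. Here $c>0$ is absolute. Take $l=2\lceil\ln v\rceil$ and $u=v^{-2}$.

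Value $q$ of attribute 1 has probability $w_q$ proportional to $v+q$. Thus $w_q\le2/v$, and consecutive probabilities differ by at least $1/(2v^2)$. Given $q$, the class is $\pm1$ with probability $(1\pm uz_q)/2$. Attribute 2 independently reveals the class with probability $h=u(m_0+m_1)/2$ and is otherwise blank. Then

$$2A(p^1)-1=u\sum_qw_q|z_q|,\qquad 2A(p^2)-1=h+(1-h)u\Bigl|\sum_qw_qz_q\Bigr|.$$

In experiment $j\in\{0,1\}$, draw the $z_q$ independently from $\lambda_j$. Both sums have variance at most $2/v$, so both lie within $d/8$ of their means with probability $1-o(1)$. Call such outcomes typical. For typical outcomes, attribute 2 is best in experiment 0, and attribute 1 is best by at least $g=ud/8$ in experiment 1.

Let $n=\lfloor v^5/2\rfloor$, and condition on the values of attribute 1 in the first $n$ elements. The class vectors belonging to different values are independent. For a value seen $n_q$ times, the density of its class vector $y$ relative to fair signs is

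$$\sum_{J\subseteq\{1,\dots,n_q\}}u^{|J|}\,E_{\lambda_j}\bigl[z^{|J|}\bigr]\prod_{k\in J}y_k.$$

The squared $L^2$ distance between the two densities is at most $4\sum_{m>l}\binom{n_q}mu^{2m}$. Its expectation is at most $4\sum_{m>l}(nw_qu^2)^m/m!\le8/(l+1)!$. Attribute 2 is generated from the class in the same way in both experiments. So the two samples are at total variation distance at most $v\sqrt{2/(l+1)!}\to0$.

The criterion selects attribute 1 within $n$ elements with probability at most $1/4+o(1)$ in experiment 0, and hence also in experiment 1. For some typical outcome of experiment 1, this probability is below $1/2$.

It remains to bound $n^*$ for that outcome. A tailored rule ranks the values of attribute 1 by frequency in $O(v^4\ln v)$ elements, and assigns to each rank its known majority class. On the streams in (R2), Hoeffding's inequality shows that this recovers an optimal classifier with probability at least $0.9$.

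On $O(g^{-2})=O(v^4\ln^2v)$ fresh elements, the rule estimates the accuracy of this classifier and the accuracy of the three-valued attribute. On any stream, both errors are below $g/4$ with probability at least $0.9$. The rule names attribute 1 if the estimated difference exceeds $g/2$, and otherwise abstains. A classifier based on attribute 1 has accuracy at most $A(p^1)$, so (R1) holds. The gap $g$ gives (R2). ∎

## V. Conclusion

For i.i.d. streams with nominal attributes, the Gaussian criterion of [1] was replaced by one that is correct at all sample sizes simultaneously. For a fixed margin and number of classes, its sample size is within a squared logarithm of that of any valid rule tailored to the tables up to renaming of values. In general the additional cost is a factor determined by the nearly tied values, and the power of that factor is optimal. An efficient implementation, practical constants, and the best dependence on $K$ and $\Lambda$ remain open.
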